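# The Complexity of Multilayered Regression Using Mixed Norms in a Single Basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal can be split into layers by penalizing each layer with its own weighted mixed norm $\ell_{p,q}$. We study the global minimization of such penalties in finite dimension, when all the layers share one orthonormal basis. For every fixed list of positive rational exponents, the problem either has a fully polynomial approximation scheme or is NP-hard to approximate within some constant factor. The criterion is explicit, and it is the same for exact reconstruction and for noisy data. Two layers with $q<p$ can be separated by one minimum cut, however non convex their penalties are. Three such layers are hard as soon as one of them is non convex. We also prove hardness without weights for a family of exact two-layer problems, which includes the exponents of Kowalski's tonal and transient model.

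*Key words:* Mixed norms, Multilayered expansions, Non convex regression, Minimum cut, Hardness of approximation

## 1. Introduction

Many signals are sums of a few components whose significant coefficients form different patterns, such as the horizontal and vertical lines of a time-frequency picture. Kowalski [13] proposed to recover these components, or *layers*, by giving each one a mixed norm penalty $\Psi_i=\|\cdot\|_{\mathbf w_i;p_i,q_i}^{q_i}$. He derived thresholding operators for $1\le p,q\le 2$ and adapted the FOCUSS algorithm to smaller exponents. His two-layer experiment uses the exponents $(1.2,2)$ and $(1,1/2)$.

Outside the convex range, a descent method may stop at a poor local minimum. We ask how far the range of exponents can be enlarged if *any* polynomial time algorithm is allowed. We consider the unitary case, in which all the layers use one orthonormal basis. If $\mathbf z$ denotes the coefficients of the signal, the exact reconstruction problem is

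$$\min\ \sum_{i=1}^I\Psi_i(\mathbf x^{[i]})\quad\text{subject to}\quad \sum_{i=1}^I\mathbf x^{[i]}=\mathbf z, \tag{1}$$

and the noisy problem is

$$\min\ \frac12\Big\|\mathbf z-\sum_{i=1}^I\mathbf x^{[i]}\Big\|_2^2+\sum_{i=1}^I\Psi_i(\mathbf x^{[i]}). \tag{2}$$

For $I=1$, Problem (2) defines the generalized thresholding of [13, Theorem 3]. Lower bounds for these problems apply a fortiori when each layer may have an arbitrary dictionary. Our algorithms require the common basis.

We classify all lists of positive rational exponents, with the groups and weights being part of the input. The boundary differs from that of convexity. Splitting a matrix into an $\ell_{2,1/2}$ layer on its rows, an $\ell_{2,1/2}$ layer on its columns and an $\ell_1$ layer can be done within a factor $1+\varepsilon$ of the optimum, in time polynomial in the input size and $1/\varepsilon$. With two convex group-lasso layers and one $\ell_{1/2}$ layer, some constant factor is NP-hard to reach.

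Section 2 states the criterion and discusses earlier work. Section 3 gives the algorithms, and Section 4 proves the lower bound for all remaining exponents. Section 5 treats two choices of exponents that appear in [13].

## 2. Mixed norms and layers

We fix a list $(p_i,q_i)_{i\le I}$ of positive rational exponents. Put $\theta_i=q_i/p_i$, $\bar q=\max_iq_i$ and $\bar\theta=\max(1,\theta_1,\dots,\theta_I)$. Constants may depend on this list.

**Definition 1** *An instance consists of a vector $\mathbf z\in\mathbb C^N$ and, for each layer $i$, a partition $\mathcal G_i$ of $\{1,\dots,N\}$ into groups and weights $w_{ij}>0$. All data are rational. The penalty of layer $i$ is*

$$\Psi_i(\mathbf x)=\sum_{G\in\mathcal G_i}\Big(\sum_{j\in G}w_{ij}|x_j|^{p_i}\Big)^{\theta_i}.$$

*The layer is called convex if $p_i,q_i\ge1$. It is separable if $q_i=p_i$, and coupled otherwise. A coupled layer is persistent if $q_i<p_i$, and elitist if $q_i>p_i$.*

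The partition plays the role of the double index of [13], and regularization parameters are absorbed in the weights. The group-lasso $(2,1)$ is persistent and the elitist-lasso $(1,2)$ is elitist.

**Definition 2** *The list of exponents is tractable if one of the following conditions holds.*

- **(T1)** *All layers are convex.*
- **(T2)** *At most one layer is coupled.*
- **(T3)** *Exactly two layers, say 1 and 2, are coupled. Both are persistent, and*

$$\max(p_1,p_2)\le1\qquad\text{or}\qquad p_i\ge\min(1,p_1,p_2)\ \text{ for all } i\ge3.$$

A *fully polynomial approximation scheme* (FPTAS) returns a feasible point whose cost is at most $1+\varepsilon$ times the minimum, in time polynomial in the input length and $1/\varepsilon$.

**Remark 1** *Problem (2) is Problem (1) with one more layer, of exponents $(2,2)$ and weights $1/2$. Adding this layer affects none of (T1)–(T3).*

**Example 1** *Tractable lists can have very bad local minima. Let $\mathbf z$ be a single row of $N$ ones, and take unweighted $(2,1/2)$ layers on rows and on columns. In (1), giving everything to the column layer is a strict local minimum of cost $N$. Giving everything to the row layer costs $N^{1/4}$.*

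### 2.1. *Related problems in the literature*

For $p<1$, $\ell_p$ regression is NP-hard, with an equality constraint [7] or with a quadratic data term [5]. Those reductions encode the hard instance in the matrix, which here is the identity. For one unweighted layer, Hu *et al.* [9] study proximal formulas for several non convex pairs $(p,q)$. Meyers and Boyd [15] give general decomposition methods, with global guarantees in the convex case.

The closest results are discrete. Baldassarre *et al.* [2] show that selecting a prescribed number of overlapping groups is NP-hard, and that the penalized version is polynomial when the groups have a bipartite intersection graph. The latter result is a counterpart of (T3) for $q=0$ with a quadratic residual. Chekuri and Ene [4] study the allocation of indivisible items among submodular costs. In (1), a coefficient may be divided among layers, and elitist costs are not submodular. Divisibility is responsible for the last condition in (T3).

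The alternative between a tractable structure and a simulation of Max-Cut is familiar from valued constraint satisfaction, where Thapper and Živný [17] proved a dichotomy. Their theorem concerns finite domains and cost functions that can be applied to arbitrary tuples of variables. It does not cover (1), whose variables are continuous and occur in exactly one group per layer.

Our algorithms use several known tools: a lattice argument in the manner of Topkis [18], the discretization of continuous submodular problems [1], graph cuts for ordered labels [11,16], and trimmed dynamic programming [10].

### 2.2. *Shares and loads*

Discard the indices with $z_j=0$, and put $a_{ij}=w_{ij}|z_j|^{p_i}$. From now on, these numbers are called the weights. Let $\Sigma$ be the probability simplex of $\mathbb R^I$, and let $\Sigma_n=\Sigma\cap\frac1n\mathbb Z^I$. For $\mathbf t\in\Sigma^N$, we call $t_{ij}$ the *share* of coefficient $j$ given to layer $i$. The *load* of $G\in\mathcal G_i$ and the total cost are

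$$S_G(\mathbf t)=\sum_{j\in G}a_{ij}t_{ij}^{p_i},\qquad E(\mathbf t)=\sum_i\sum_{G\in\mathcal G_i}S_G(\mathbf t)^{\theta_i}.$$

Groups of different layers are regarded as distinct. For $c\ge1$ we have

$$\mathbf t'\le c\,\mathbf t\ \text{ coordinatewise}\quad\Longrightarrow\quad E(\mathbf t')\le c^{\bar q}E(\mathbf t). \tag{3}$$

Similarly, multiplying the weights by factors in $[1/c,c]$ changes $E$ by a factor at most $c^{\bar\theta}$. Real weights can therefore be replaced by rational approximations.

**Lemma 1** *Problem (1) is equivalent to minimizing $E$ on $\Sigma^N$. Its minimum $E^\star$ satisfies*

$$E^\star\ge E_0:=\min_{i,j}a_{ij}^{\theta_i}I^{-q_i},\qquad \min_{\Sigma_n^N}E\le(1+I/n)^{\bar q}E^\star .$$

**PROOF.** The decomposition $x_j^{[i]}=t_{ij}z_j$ costs $E(\mathbf t)$. Conversely, given a feasible decomposition, put $t_{ij}=|x_j^{[i]}|/\sum_k|x_j^{[k]}|$. Then $t_{ij}|z_j|\le|x_j^{[i]}|$, so $E(\mathbf t)$ does not exceed its cost.

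The first inequality holds because some share is at least $1/I$. For the second, the numbers $\lfloor(n+I)t_{ij}\rfloor/n$ have sum at least one for each $j$. Decrease them to a point of $\Sigma_n$ and apply (3). ∎

Since $|\log E_0|$ is polynomial in the input length, polynomially many digits suffice in all the computations below.

## 3. Signal estimation with tractable exponents

**Theorem 1** *For every tractable list of exponents, Problems (1) and (2) have an FPTAS.*

By Remark 1 it is enough to treat (1). We fix a small rational $\eta>0$, put $n=\lceil I/\eta\rceil$, and obtain the ratio $1+O(\eta)$.

### 3.1. *Convex layers, or one coupled layer*

We use the following consequence of the ellipsoid method [8, Chapter 4]. Suppose that a convex function has an at most exponential Lipschitz constant on a product of simplices, and can be evaluated to $b$ digits in time polynomial in $b$ and the input length. Then it can be minimized there, up to an additive error $2^{-b}$, in polynomial time.

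Under (T1), $E$ is such a function, and we ask for the error $\eta E_0$. Under (T2), the problem splits into problems of knapsack type, one for each group. This case is treated in Appendix A.1.

### 3.2. *Two persistent layers*

Assume (T3). For $0<\theta<1$, concavity gives

$$S^\theta\le(1-\theta)s^\theta+\theta s^{\theta-1}S\qquad(S\ge0,\ s>0), \tag{4}$$

and the right-hand side is at most $s^\theta$ when $S\le s$. We call $\theta s^{\theta-1}$ a *price*. Once every coupled group has a price, the coefficients decouple. If the two coupled groups containing $j$ have prices $\mu$ and $\nu$, its best cost on the grid is

$$c_j(\mu,\nu)=\min_{t\in\Sigma_n}\Big[\mu a_{1j}t_1^{p_1}+\nu a_{2j}t_2^{p_2}+\sum_{i\ge3}a_{ij}t_i^{p_i}\Big].$$

**Lemma 2** *Under (T3), for $0<\mu\le\mu'$ and $0<\nu\le\nu'$,*

$$c_j(\mu,\nu')+c_j(\mu',\nu)\le c_j(\mu,\nu)+c_j(\mu',\nu'). \tag{5}$$

**PROOF.** We drop the index $j$. If $p_1,p_2\le1$, concavity allows us to take $t_1=0$ or $t_2=0$. Hence $c(\mu,\nu)=\min(f(\mu),g(\nu))$ with $f,g$ nondecreasing. If, say, $f(\mu)\le g(\nu)$, then $c(\mu,\nu')=c(\mu,\nu)$ and $c(\mu',\nu)\le c(\mu',\nu')$. This gives (5).

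Otherwise, assume by symmetry that $p_2\le p_1$. Let $R$ be the set of separable layers with exponent below one. By (T3), $p_2\le p_i<1$ for $i\in R$. By concavity, the least cost of dividing a share $u>0$ among layer 2 and the layers of $R$ is

$$\phi(u,\nu)=u^{p_2}\min\big(\nu a_2,b(u)\big),\qquad b(u)=\min_{i\in R}a_iu^{p_i-p_2}.$$

Here $b=\infty$ if $R$ is empty, and $\phi(0,\nu)=0$. Since $b$ is nondecreasing,

$$u\mapsto\phi(u,\nu')-\phi(u,\nu)\quad\text{is nondecreasing.} \tag{6}$$

For $v\in\frac1n\mathbb Z$, let $h(v)$ be the least cost of dividing $v$ into grid shares among the convex separable layers, with $h(v)=\infty$ if this is impossible. As an infimal convolution of convex sequences, $h$ is convex. We have

$$c(\mu,\nu)=\min_{t,u}\big[\mu a_1t^{p_1}+\phi(u,\nu)+h(1-t-u)\big],$$

where $t,u$ range over the nonnegative multiples of $1/n$.

Let $(t,u)$ be optimal for $(\mu,\nu)$, and $(t',u')$ for $(\mu',\nu')$. Write $\vee$ and $\wedge$ for maximum and minimum. Use $(t\vee t',u\wedge u')$ at $(\mu,\nu')$, and $(t\wedge t',u\vee u')$ at $(\mu',\nu)$.

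The sum of the first terms does not increase, because $\mu\le\mu'$. The sum of the second terms does not increase, by (6). The two new arguments of $h$ have the same sum as the old ones, and their distance is

$$\big||t-t'|-|u-u'|\big|\le|(t+u)-(t'+u')|.$$

By convexity, the sum of the third terms does not increase either. ∎

For $i=1,2$, let $\Lambda_i$ be a geometric progression of ratio $1+\eta$ and polynomial length. We choose it so that its first term $s$ satisfies $s^{\theta_i}\le\eta E_0/(2N)$ and its last term is at least $\sum_ja_{ij}$. Let $G_i(j)$ be the group of layer $i$ that contains $j$.

**Algorithm 1**

> **Minimize**, by one minimum cut, over all choices $s_G\in\Lambda_i$ ($G\in\mathcal G_i$, $i=1,2$),
> $$H(\mathbf s)=\sum_{i=1}^2\sum_{G\in\mathcal G_i}(1-\theta_i)s_G^{\theta_i}+\sum_jc_j\big(\mu_{G_1(j)},\mu_{G_2(j)}\big),\qquad \mu_G=\theta_is_G^{\theta_i-1}.$$
> **For** each $j$, choose a point of $\Sigma_n$ that attains $c_j$ at the resulting prices.
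>
> **Return** the corresponding decomposition.

**Proposition 1** *Under (T3), Algorithm 1 can be carried out in time polynomial in the input length and $1/\eta$. Its output costs at most $(1+O(\eta))E^\star$.*

**PROOF.** By (4), the output costs at most $\min H$. Conversely, take a minimizer of $E$ on $\Sigma_n^N$, and round each of its at most $2N$ coupled loads up to $\Lambda_i$. The observation following (4) gives

$$\min H\le(1+\eta)\min_{\Sigma_n^N}E+\eta E_0 .$$

Lemma 1 then gives the stated ratio.

Each value of $c_j$ is found by listing the $O(n^{I-1})$ points of $\Sigma_n$. Number the choices of $s_G$ from zero, by *increasing* price in layer 1 and by *decreasing* price in layer 2. Let $\xi_{G,k}\in\{0,1\}$ indicate that the number chosen for $G$ is at least $k$.

By telescoping, $H$ is an affine function of these variables plus terms $d\,\xi_{G,k}\xi_{G',l}$, where $d$ is a mixed second difference of some $c_j$. By (5) and the opposite orderings, $d\le0$. Thus

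$$d\,\xi\xi'=d\,\xi+|d|\,\xi(1-\xi').$$

Create one node for each variable, the value 1 meaning that it lies on the source side. The last term is an arc of capacity $|d|$. Linear terms are, up to constants, arcs from the source or to the sink. Arcs of infinite capacity impose $\xi_{G,k+1}\le\xi_{G,k}$. Hence $H$ is a constant plus the cut function of a network of polynomial size.

Finally, round the finite capacities to nonnegative rationals, and perform the last minimizations, with total error at most $\eta E_0$. This preserves the ratio. ∎

This completes the proof of Theorem 1.

## 4. A lower bound for all other exponents

**Theorem 2** *If the list of exponents is not tractable, there is $\varepsilon_0>0$ such that approximating the minimum of (1), or of (2), within a factor $1+\varepsilon_0$ is NP-hard. When exactly two layers are coupled, this holds even if $\mathbf z$ is a matrix and their groups are its rows and its columns.*

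Throughout the proof, some layer is non convex and at least two layers are coupled. We use the non convexity to build groups with two equally good prices. We then connect these groups weakly, so that the first order correction to the cost is a Max-Cut problem.

For the moment we may declare a coefficient *closed* in a layer, which forces its share there to be zero. It then forms a singleton group in that layer. Every coefficient below is closed in the layers that are not mentioned for it. This device is removed in Section 4.3.

### 4.1. *A group with two prices*

**Lemma 3** *Let $k\ne i$ be two layers, at least one of them non convex. Put*

$$f(t)=(s+t^{p_k})^{\theta_k},\qquad g(t)=(s'+(1-t)^{p_i})^{\theta_i}.$$

*There exist $s>0$, $s'\ge0$ and $\gamma>0$ such that $f+\gamma g$ has at least two global minimizers on $[0,1]$. If layer $k$ is non convex, one can take $s'=0$.*

**PROOF.** We first choose $s,s'$ so that, for some $t$,

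$$\frac{f(t)-f(0)}{f(1)-f(0)}+\frac{g(t)-g(1)}{g(0)-g(1)}>1. \tag{7}$$

The left-hand side equals one at both endpoints.

- If $p_k<1$, take $s=1$ and $s'=0$. At $t=0$, $f$ has infinite slope and $g$ has finite slope, so (7) holds near 0.
- If $q_k<1$, the same argument applies with $s=s'=0$. By continuity, (7) persists for small $s>0$.
- If layer $k$ is convex, take $s=1$. Take $s'=1$ if $p_i<1$, and $s'=0$ otherwise, in which case $q_i<1$. The same argument applies at $t=1$.

The function $f\circ g^{-1}$ is continuous and strictly decreasing. By (7) it is not convex. Its convex envelope is therefore affine on a nontrivial interval, and meets the function at both ends of that interval. The corresponding supporting line has a negative slope $-\gamma$, and the two contact points give minimizers of $f+\gamma g$. ∎

The lemma applies to every coupled layer $k$, with a suitable $i$. We realize $f+\gamma g$ using a group of layer $k$, called the *port*, and a private group of layer $i$:

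- one coefficient lies only in the port, with weight $s$;
- one lies in both groups, with weights $1$ and $\gamma^{1/\theta_i}$;
- if $s'>0$, one lies only in the private group, with weight $s'\gamma^{1/\theta_i}$.

We call this a *switch* in layer $k$, and fix one design for each coupled layer.

Let $T$ be the compact set of minimizers of $f+\gamma g$. The price $\pi(t)=\theta_k(s+t^{p_k})^{\theta_k-1}$ is strictly monotone, since $\theta_k\neq1$. Its extreme values on $T$ thus satisfy $0<\mu^-<\mu^+$. If an additional load $y$, of either sign, is placed on the port, the optimal cost of the switch satisfies

$$V(y)=V(0)+\min(\mu^-y,\mu^+y)+o(|y|)\qquad(y\to0). \tag{8}$$

This is Danskin's formula [6]. To check it, note that the perturbed cost is $f(t)+\gamma g(t)+y\pi(t)+O(y^2)$, uniformly in $t$. Evaluation on $T$ gives the upper bound. The lower bound holds because the perturbed minimizers can accumulate only on $T$.

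### 4.2. *Interactions between two groups*

A *link* joins a port in layer $k$ to another port in layer $k'$. It consists of one or two new coefficients, which place loads $L,L'$ on the ports and incur a private cost $F$. We use three types.

**Type 1.** Here $k=k'$, and $e\ne k$ is an elitist layer. Each port receives one coefficient, and these two coefficients form a private group of layer $e$:

$$L=t^{p_k},\qquad L'=t'^{\,p_k},\qquad F=\big((1-t)^{p_e}+(1-t')^{p_e}\big)^{\theta_e},\qquad t,t'\in[0,1].$$

**Type 2.** Here $k\ne k'$, and one coefficient lies in both ports:

$$L=t^{p_k},\qquad L'=(1-t)^{p_{k'}},\qquad F=0,\qquad t\in[0,1].$$

**Type 3.** Here $k\ne k'$, $p_k>1$, and some separable layer has exponent $r<\min(1,p_{k'})$. One coefficient lies in both ports and in that layer:

$$L=t^{p_k},\qquad L'=t'^{\,p_{k'}},\qquad F=(1-t-t')^r,\qquad t,t'\ge0,\quad t+t'\le1.$$

By changing weights we can multiply $L$, $L'$ and $F$ by any three positive constants. Define

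$$C(\mu,\nu)=\min\,[\mu L+\nu L'+F],$$

where the minimum is over the shares of the link.

**Lemma 4** *Let $0<\mu^-<\mu^+$ and $0<\nu^-<\nu^+$. For each type, the three constants can be chosen so that*

$$C(\mu^\sigma,\nu^\tau)=J\sigma\tau+b\sigma+b'\tau+b''\qquad(\sigma,\tau=\pm1)$$

*for some reals $b,b',b''$. Here $J=1$ for Types 1 and 2, and $J=-1$ for Type 3.*

**PROOF.** Start with the unscaled link. To a rectangle $[\alpha,\beta]\times[\alpha',\beta']$ associate

$$\Delta=C(\beta,\beta')+C(\alpha,\alpha')-C(\alpha,\beta')-C(\beta,\alpha').$$

Put $\rho=\mu^+/\mu^-$ and $\rho'=\nu^+/\nu^-$. It suffices to find a rectangle with $\beta=\rho\alpha$, $\beta'=\rho'\alpha'$ and $J\Delta>0$. We then multiply $L,L',F$ by $\alpha/\mu^-$, $\alpha'/\nu^-$ and $1$ respectively, and all three by $4/|\Delta|$.

The quantity $\Delta$ is additive under subdivision. It is therefore enough to find a rectangle with side ratios $\rho^M,\rho'^M$ and $J\Delta>0$, for some integer $M$. We let $M\to\infty$. By compactness, a price tending to infinity forces the corresponding share to vanish in the limit of $C$. A price tending to zero removes its term.

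*Type 1.* Take $[\rho^{-M},\rho^M]\times[\rho'^{-M},\rho'^M]$. The limits are $C(0,0)=0$, $C(0,\infty)=C(\infty,0)=1$ and $C(\infty,\infty)=2^{\theta_e}$. Hence $\Delta\to2^{\theta_e}-2>0$.

*Type 2.* Take $[\rho^{-M},1]\times[\rho'^{-M},1]$. Since $0\le C(\mu,\nu)\le\min(\mu,\nu)$, we get $\Delta\to C(1,1)>0$.

*Type 3.* Take $[\alpha,\rho^M\alpha]\times[\alpha,\rho'^M\alpha]$. Then

$$\Delta\to1+C(\alpha,\alpha)-D_k-D_{k'},\qquad D_i=\min_{0\le t\le1}\big[\alpha t^{p_i}+(1-t)^r\big]. \tag{9}$$

If $p_i>1$, the bracket has derivative $-r$ at zero, so $D_i<1$.

Suppose first that $p_{k'}\le1$, and take $\alpha=1$. Then $D_{k'}=1$ by concavity, and $D_k$ is attained at some $t\in(0,1)$. Since $p_{k'}>r$,

$$C(1,1)\le t^{p_k}+(1-t)^{p_{k'}}<D_k .$$

So the limit in (9) is negative.

Suppose next that $p_{k'}>1$, and take $\alpha=2^{\max(p_k,p_{k'})}$. As $D_k,D_{k'}<1$, their minimizers $t,t'$ lie in $(0,1/2)$. Strict concavity gives

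$$1+(1-t-t')^r<(1-t)^r+(1-t')^r .$$

Using $(t,t')$ to bound $C(\alpha,\alpha)$ shows again that the limit is negative. ∎

### 4.3. *The reduction*

We use the following consequence of a theorem of Berman and Karpinski [3]. There is $\kappa>0$ such that it is NP-hard to estimate the maximum cut $\operatorname{mc}(\Gamma)$ of a cubic graph $\Gamma$ with $m$ edges to within $\kappa m$.

**PROOF of Theorem 2.** Since the list is not tractable, one of three cases occurs. In each case we choose a coupled layer $k$ and a path of $d$ links with both ends in layer $k$.

(a) *Some layer $e$ is elitist.* Let $k$ be another coupled layer, and use one link of Type 1.

(b) *There are three persistent layers $k,k',k''$.* Use three links of Type 2, through the layers $k,k',k'',k$.

(c) *There are exactly two coupled layers, both persistent.* As (T3) fails, we can name them $k,k'$ so that Type 3 is available. Use a link of Type 3 from $k$ to $k'$, and one of Type 2 back to $k$.

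Each path has an odd number of links with $J=1$. Consequently, for given signs at its ends, the minimum of $\sum J\sigma\tau$ over the interior signs is $-d$ if the end signs differ, and $2-d$ if they agree.

Place a switch of layer $k$ at each vertex of $\Gamma$. Replace each edge by a copy of the path, with new switches at its interior nodes. Scale the links as in Lemma 4, and then multiply every $L,L',F$ by a small $\delta>0$. Below, $L,L',F,C$ denote the quantities before this last multiplication.

For a switch $v$, let $B_v$ be the sum of the coefficients of the linear terms in $\sigma_v$ given by Lemma 4 for its links. Put $h_v=-2B_v/(\mu_v^+-\mu_v^-)$, and change the weight $s$ in its port to $s+\delta h_v$. The additional load on this port is $\delta y_v$, where $y_v$ is $h_v$ plus the loads of at most three links. Thus $|y_v|$ is bounded independently of $\Gamma$.

For fixed shares in the links, the switches can be optimized separately. By (8),

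$$\begin{aligned}
E^\star&=\min_{\text{link shares}}\Big[\sum_vV_v(\delta y_v)+\delta\sum_{\text{links}}F\Big]\\
&=\sum_vV_v(0)+\delta\min_{\boldsymbol\sigma}\Big[\sum_{\text{links }uv}C(\mu_u^{\sigma_u},\mu_v^{\sigma_v})+\sum_vh_v\mu_v^{\sigma_v}\Big]+m\,o(\delta),
\end{aligned}$$

where $o(\delta)$ is uniform in $\Gamma$. The choice of $h_v$ cancels all the linear terms in $\boldsymbol\sigma$. Minimizing over the signs gives

$$E^\star=(c_0+\delta c_1)m-2\delta\operatorname{mc}(\Gamma)+m\,o(\delta), \tag{10}$$

with constants $c_0,c_1$ independent of $\Gamma$.

Fix $\delta$ so small that all weights are positive and the error in (10) is at most $\delta\kappa m$. Since $E^\star=O(m)$, a sufficiently small constant relative error on $E^\star$ determines $\operatorname{mc}(\Gamma)$ to within $\kappa m$. Only finitely many different weights occur, independently of $\Gamma$.

It remains to remove the closed shares. Give each of them a weight at least $W$. The minimum does not increase, so at a new minimizer such a share satisfies $(Wt_{ij}^{p_i})^{\theta_i}=O(m)$. For any fixed $\eta>0$, a polynomially large $W$ therefore forces $t_{ij}\le\eta/I$. Set these shares to zero and renormalize. By (3), the cost grows by a factor at most $(1-\eta)^{-\bar q}$. For small $\eta$ the hardness is preserved.

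For (2), treat the residual as one more layer in which every coefficient is closed. For both problems, take every $z_j$ equal to an integer $Z$ with $Z^2/2\ge W$. Take for $w_{ij}$ a rational approximation of $a_{ij}Z^{-p_i}$ with small constant relative error.

Finally, two groups of the construction share at most one coefficient. If there are exactly two coupled layers, we can therefore index each coefficient by its two groups. Filling the other cells with zeros gives the matrix form. ∎

### 4.4. *Summary of the classification*

The lower bound cannot be raised beyond a constant factor.

**Proposition 2** *For every list of exponents, Problem (1) can be approximated in polynomial time within a factor $2I^{\bar q+\bar\theta}$.*

**PROOF.** See Appendix A.2. ∎

Together with Remark 1 and Theorems 1 and 2, this gives the full picture.

**Theorem 3** *Assume $\mathrm P\ne\mathrm{NP}$, and fix a list of positive rational exponents. If the list is tractable, Problems (1) and (2) have an FPTAS. Otherwise, for each of the two problems, the infimum of the approximation ratios achievable in polynomial time is finite and strictly greater than one.*

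## 5. Two illustrations

### 5.1. *Tonal and transient penalties without weights*

The reduction of Section 4 chooses the weights. For a convex elitist layer and a non convex persistent one, they can often be dispensed with.

**Theorem 4** *Let $I=2$, with $1\le p_1<q_1$, $q_2<1\le p_2$ and $q_1\ne p_2$. Fix rational $\lambda_1,\lambda_2>0$. For matrices, let*

$$\Psi_1(\mathbf x)=\lambda_1\sum_{\text{columns }c}\|\mathbf x_{\cdot,c}\|_{p_1}^{q_1},\qquad\Psi_2(\mathbf x)=\lambda_2\sum_{\text{rows }r}\|\mathbf x_{r,\cdot}\|_{p_2}^{q_2}.$$

*Then Problem (1), whose only input is now the matrix $\mathbf z$, is NP-hard to approximate within some constant factor greater than one.*

This covers the parameters $(p_1,q_1)=(1.2,2)$, $(p_2,q_2)=(1,1/2)$, $\lambda_1=1$ and $\lambda_2=5$ of [13, Section 5.2]. That experiment uses two particular MDCT bases, about which we make no claim.

**PROOF.** Use case (a) with $e=1$, $k=2$ and switches having $s'=0$.

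We first show that the two coefficients of a link can be given equal weights. Here $\rho=\rho'$, so we need $\Delta>0$ on a square $[\alpha,\rho\alpha]^2$. The function defining $C(\alpha,\alpha)$ is convex and symmetric, so it has a minimizer $(t_\alpha,t_\alpha)$. We have $t_\alpha\to1$ as $\alpha\to0$, and $t_\alpha\to0$ as $\alpha\to\infty$. Hence $t_\alpha\ne t_{\rho\alpha}$ for some $\alpha\in\rho^{\mathbb Z}$.

Put $U=(1-t_\alpha)^{p_1}$ and $U'=(1-t_{\rho\alpha})^{p_1}$. Using these two shares at the mixed corners gives

$$\Delta\ge(2U)^{\theta_1}+(2U')^{\theta_1}-2(U+U')^{\theta_1}>0.$$

After closed shares have been given the weight $W$, each group $G$ of layer 1 consists of one or two coefficients. These lie in different ports and have the same pair of weights $(a_1,a_2)$. For a parameter $K>0$, define

$$\zeta_G=(a_1^{\theta_1}/a_2)^{1/(q_1-p_2)},\qquad M_G=Ka_2\zeta_G^{-p_2}.$$

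Then $M_G\zeta_G^{q_1}=Ka_1^{\theta_1}$ and $M_G\zeta_G^{p_2}=Ka_2$.

Suppose first that the $M_G$ are integers. Build a matrix with one row for each port, and $M_G$ identical columns for each $G$. These columns have the entry $\beta\zeta_G$ in the rows that $G$ meets, and zeros elsewhere.

Averaging the shares over identical columns increases neither penalty, since layer 1 is convex and $p_2\ge1$. After averaging, the cost is

$$\lambda_1\beta^{q_1}K\,E_1(\mathbf t)+\lambda_2\beta^{q_2}K^{\theta_2}E_2(\mathbf t),$$

where $E_i$ is the part of $E$ due to layer $i$. As $q_1\ne q_2$, we can choose $\beta>0$ to make the two factors equal. The minimum is then a known multiple of $E^\star$.

All the weights lie between a positive constant and a polynomial in $m$. We can thus choose $K$ so that every $M_G$ lies between $1/\eta$ and a polynomial in $m$. Round the $M_G$ up to integers, and the entries to rationals with relative error $\eta$. This changes the minimum by a factor $1+O(\eta)$, which preserves the hardness for small constant $\eta$. ∎

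### 5.2. *Thresholding with $p<1$*

Table 1 of [13] lists $p\le1$, $q=2$ in the range of iterative thresholding. By Theorem 1, the thresholding problem for these exponents has an FPTAS. For $p<1$ and general weights, its dependence on $1/\varepsilon$ cannot be made polylogarithmic.

**Proposition 3** *Let $I=1$, $p<1$ and $q>p$. Unless $\mathrm P=\mathrm{NP}$, no algorithm approximates the weighted Problem (2) within $1+\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$, even for a single group.*

**PROOF.** See Appendix A.3. ∎

## 6. Conclusion and outlooks

For layers sharing one orthonormal basis, the exponents decide whether weighted mixed norm regression has an approximation scheme, assuming $\mathrm P\ne\mathrm{NP}$. Table 1 collects the results for lists with at least one non convex layer.

| Coupled layers | Separable layers | Approximation |
|---|---|---|
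| None or one | Arbitrary | FPTAS |
| Two persistent, $p_1,p_2\le1$ | Arbitrary | FPTAS |
| Two persistent, $\max(p_1,p_2)>1$ | All exponents $\ge\min(1,p_1,p_2)$ | FPTAS |
| Two persistent, $\max(p_1,p_2)>1$ | Some exponent $<\min(1,p_1,p_2)$ | Some constant factor is NP-hard |
| Two, at least one elitist | Arbitrary | Some constant factor is NP-hard |
| Three or more | Arbitrary | Some constant factor is NP-hard |

Table 1. The non convex lists of exponents.

Several questions remain. We have not computed the best approximation constants. We do not know whether the running time under (T3) can be made polynomial in $\log(1/\varepsilon)$. Theorem 4 removes the weights for only part of the hard range, and a full classification without weights may contain further tractable lists.

## Appendix A. Proofs

### A.1. *Proof of Theorem 1 under (T2)*

Let all layers other than layer 1 be separable. Then $E$ is a sum of independent problems, one for each $G\in\mathcal G_1$. Each has the form $S^{\theta_1}+R$, where the load $S$ and the separable cost $R$ are sums of nonnegative contributions of the coefficients. Restrict the shares to $\Sigma_n$, and round each contribution to a rational with relative error at most $\eta$.

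Process the coefficients of $G$ in order, keeping a list of partial assignments with their pairs $(S,R)$. At each step, extend every assignment by every point of $\Sigma_n$. Among the pairs whose $S$ lies in the same interval $[(1+\eta/N)^l,(1+\eta/N)^{l+1})$, keep only one with least $R$. Do the same among the pairs with $S=0$.

By induction, after $h$ steps every attainable pair $(S,R)$ has a kept pair $(S',R')$ with $S'\le(1+\eta/N)^hS$ and $R'\le R$. The trimming thus loses a factor at most $e^{\eta\theta_1}$. Up to rounding, nonzero loads lie between $n^{-p_1}\min_ja_{1j}$ and $\sum_ja_{1j}$, so the lists have polynomial length. Lemma 1 concludes the proof.

### A.2. *Proof of Proposition 2*

We adapt the convex relaxation used in [4]. For $G\in\mathcal G_i$, put

$$Q_G(\mathbf u)=\begin{cases}\displaystyle\int_0^1\Big(\sum_{j\in G:\ u_{ij}>\tau}a_{ij}\Big)^{\theta_i}d\tau&\text{if }\theta_i\le1,\\[3mm] \displaystyle\Big(\sum_{j\in G}a_{ij}u_{ij}\Big)^{\theta_i}&\text{if }\theta_i>1.\end{cases}$$

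A concave function of a sum of nonnegative weights is a submodular set function. The first expression is its Lovász extension, which is convex [14]. Hence $Q=\sum_GQ_G$ is convex. It agrees with $E$ when all shares are 0 or 1.

For $\mathbf u\in\Sigma^N$, let $\hat{\mathbf u}$ give each coefficient entirely to a layer with largest share. That share is at least $1/I$, so

$$E(\hat{\mathbf u})\le I^{\bar\theta}Q(\mathbf u),\qquad E(\hat{\mathbf u})\le I^{\bar q}E(\mathbf u).$$

The second inequality, at a minimizer of $E$, gives $\min Q\le I^{\bar q}E^\star$. As in Section 3.1, find $\mathbf u$ with $Q(\mathbf u)\le\min Q+E_0$. Then $E(\hat{\mathbf u})\le2I^{\bar q+\bar\theta}E^\star$.

### A.3. *Proof of Proposition 3*

We reduce from PARTITION [12]: given positive integers $b_j$ with sum $2B$, where $B$ is an integer, decide whether some subset has sum $B$. Below, $c$ denotes positive constants depending only on $p$ and $q$.

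The function $t^{1-p}(1-t/2)$ is strongly concave on $[0,1]$. It attains its maximum $\mu$ at $t_0=2(1-p)/(2-p)\in(0,1)$. Therefore

$$\psi(t):=\tfrac12(1-t)^2+\mu t^p-\tfrac12=t^p\big(\mu-t^{1-p}(1-t/2)\big)\ge c\,t^p(t-t_0)^2 .$$

With $u=(t/t_0)^p$, this gives $\psi(t)\ge c\operatorname{dist}(u,\{0,1\})^2$. Moreover, $\psi$ vanishes for $u\in\{0,1\}$.

Take one group, $z_j=\sqrt{b_j}$ and $w_jz_j^p=\omega b_j$. We may restrict to $x_j=t_jz_j$ with $t_j\in[0,1]$. Put $u_j=(t_j/t_0)^p$, $U=\sum_jb_ju_j$ and $\theta=q/p>1$. Choose $\omega$ so that the penalty $(\omega t_0^pU)^\theta$ equals $\mu t_0^pB(U/B)^\theta/\theta$. The cost is then

$$B+\sum_jb_j\psi(t_j)+\mu t_0^pB\Big[\frac{(U/B)^\theta}{\theta}-\frac UB\Big].$$

On the range $0\le U/B\le2t_0^{-p}$, the bracket is at least $1/\theta-1+c(U/B-1)^2$. Put $d_j=\operatorname{dist}(u_j,\{0,1\})$ and $c_*=1-\mu t_0^p(1-1/\theta)>0$. The cost is at least

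$$c_*B+c\sum_jb_jd_j^2+c\,(U-B)^2/B .$$

If a subset has sum $B$, the value $c_*B$ is attained. Otherwise, rounding each $u_j$ to $\{0,1\}$ shows that $|U-B|+\sum_jb_jd_j\ge1$. Since $(\sum_jb_jd_j)^2\le2B\sum_jb_jd_j^2$, the cost is then at least $c_*B+c/B$.

The relative gap is at least $c/B^2$, and it survives rounding the data to $O(\log B)$ significant digits. An approximation with $\log(1/\varepsilon)=O(\log B)$ therefore decides PARTITION.
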